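# Optimal quasi-Newton equations via worst-case analysis of tensor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified quasi-Newton (QN) equations add a multiple θ of a function-value correction to the gradient difference. Taylor expansion favours θ = 3, whereas Biglari, Hassan and Leong use θ = 2. We prove that θ = 2, with the correction taken along the step, is optimal when the Hessian is only known to be Lipschitz on the step. Among all rules using values and gradients at the two end points, it estimates the Hessian–step product with the least worst-case error in every seminorm at once. For strongly convex functions of one variable with Lipschitz second derivative, the resulting method has the best local error constant of all deterministic first-order methods. This constant is half of the best attainable without function values. The univariate optimality result is extended to every odd order of smoothness.

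*Keywords:* Modified secant equation; Curvature approximation; Optimal recovery; Asymptotic error constant

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a twice continuously differentiable function to be minimized, with gradient $g$ and Hessian $G$. Put $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$. A QN method replaces $G_k$ by a matrix satisfying $B_ks=y$, so that $y$ serves as an estimate of $G_ks$. Modified QN equations refine this estimate with function values:

$$B_ks=y_\theta,\qquad y_\theta=y+\theta\frac{\psi}{s^Tu}u,\qquad \psi=2(f_{k-1}-f_k)+(g_k+g_{k-1})^Ts. \tag{1}$$

We take $u=s$ unless stated otherwise.

The value $\theta=1$ is due to Yuan [1] and Wei, Li and Qi [2], and $\theta=3$ to Zhang, Deng and Chen [3]. Yabe and Takano [4] left the coefficient free. Biglari, Hassan and Leong [5] obtained $\theta=2$ by eliminating the fourth order term of a tensor model, and based their MBFGS-T algorithm on it. These equations are usually compared through the expansion

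$$s^TG_ks-s^Ty_\theta=\frac{3-\theta}{6}\,T_k[s,s,s]+O(\|s\|^4),$$

where $T$ is the third derivative. By this measure, [5] removes the wrong term. However, the local convergence theory in [5] assumes only a Lipschitz Hessian, and then the expansion is not available. We ask which equation is best under that assumption, allowing any rule, linear or not.

The answer is the equation of [5]. More precisely, we prove the following.

- If $G$ is Lipschitz on the step, then $y_2$ is minimax in every seminorm simultaneously (Theorem 2). Two of its error bounds characterize it (Theorem 3). The choice $u=y$ made in [5] is optimal for an affine invariant form of the assumption (Corollary 4).
- For a Hölder continuous Hessian, the best coefficient for estimating $s^TG_ks$ lies between those of [2] and [5], and we determine it (Theorem 5).
- In one variable, near a minimizer of a strongly convex function with Lipschitz $f''$, MBFGS-T with unit steps has the best error constant of all deterministic methods, whatever their memory. We construct an optimal method for each odd order of smoothness (Theorems 6 and 8).

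Our framework is optimal recovery [6]. Its general theory provides an optimal linear rule for each single linear functional, but not one rule serving all of them. For Lipschitz Hessians, the bound $|\psi|\le L\|s\|^3/6$ appears in [7]. Rubbens et al. [8] give exact univariate interpolation conditions and use them to analyse second order methods. The convergence orders of interpolatory line searches are classical [9]. Optimal orders and optimal searches for root finding are studied in [10,11]. Our univariate contribution is the exact constant for minimization, with a lower bound valid at every step. We know of no earlier optimality theorem for (1).

Section 2 derives the optimal equation. Section 3 gives its properties and describes the univariate algorithm. Sections 4 and 5 prove matching upper and lower bounds, Section 6 lists the constants, and Section 7 concludes.

## 2. Derivation of the optimal QN equation

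A *rule* is any map $\Phi$ from the data $(x_{k-1},f_{k-1},g_{k-1},x_k,f_k,g_k)$ to $\mathbb R^n$. Fix $x_{k-1}\ne x_k$, let $e=s/\|s\|$, and decompose vectors as $v=v_\parallel e+v_\perp$ with $v_\perp\perp e$. Matrix norms are spectral norms.

**Assumption 1.** $\|G(x)-G(x')\|\le L\|x-x'\|$ for $x,x'$ on the segment $[x_{k-1},x_k]$.

**Lemma 1.** *Under Assumption 1, the vector $z(t)=\|s\|^{-2}\frac{d}{dt}G(x_{k-1}+ts)s$ satisfies $\|z(t)\|\le L$ almost everywhere, and*

$$\psi=\|s\|^3\int_0^1t(1-t)z_\parallel\,dt,\qquad G_ks-y_\theta=\|s\|^2\int_0^1t\big[(1-\theta+\theta t)z_\parallel e+z_\perp\big]dt. \tag{2}$$

**Proof.** The bound on $z$ is immediate. Let $\varphi(t)=f(x_{k-1}+ts)$. Integration by parts gives $\int_0^1t(1-t)\varphi'''dt=\int_0^1(2t-1)\varphi''dt=\psi$ and $G_ks-y=\|s\|^2\int_0^1tz\,dt$. Substitute these in (1). □

Every seminorm has the form $N(r)=\max_{v\in V}v^Tr$ for a compact symmetric set $V$. Define

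$$\Gamma(v)=\int_0^1t\sqrt{(2t-1)^2v_\parallel^2+\|v_\perp\|^2}\,dt .$$

**Theorem 2.** *For every seminorm $N$, with suprema taken over all $f$ satisfying Assumption 1,*

$$\inf_\Phi\sup_fN(G_ks-\Phi)=\sup_fN(G_ks-y_2)=L\|s\|^2\max_{v\in V}\Gamma(v).$$

*For rules that ignore function values, the minimax error is $\frac12L\|s\|^2\max_{v\in V}\|v\|$, and $y$ attains it.*

**Proof.** Both upper bounds follow from (2) and the Cauchy–Schwarz inequality.

For the lower bound, normalize to $x_{k-1}=0$, $s=e$, $L=1$. Fix $v\neq0$ in $V$. Let $e'=v_\perp/\|v_\perp\|$, or $e'=0$ if $v_\perp=0$. Let $z^*(t)$ be the unit vector along $(2t-1)v_\parallel e+v_\perp$, or zero where this vector vanishes.

Take a Bernstein polynomial $z=z_1e+z_2e'$ of $z^*$. Then $\|z\|\le1$ on $[0,1]$ and $z_1(1-t)=-z_1(t)$. As the degree grows, $z(t)\to z^*(t)$ for $t\ne\frac12$. Choose a complex polynomial $F$ with $F'''=z_1-iz_2$, and put

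$$f(x)=\operatorname{Re}F(\zeta(x)),\qquad \zeta(x)=e^Tx+i\,e'^Tx. \tag{3}$$

On the segment,

$$T(te)[d_1,d_2,d_3]=\operatorname{Re}\big(F'''(t)\zeta(d_1)\zeta(d_2)\zeta(d_3)\big).$$

This tensor has norm at most 1, and $T(te)[e,e,\cdot]=z(t)$. Since $z_1$ is odd about $\frac12$, (2) gives $\psi=0$.

Let $\bar G=\int_0^1G(te)dt$ and $f^0(x)=f(x)-f(0)-g(0)^Tx-\frac12x^T\bar Gx$. We have $\bar Ge=y$ and $\psi=0$, so $f^0$ and its gradient vanish at both end points. Moreover,

$$v^T\nabla^2f^0(e)e=v^T(G_ks-y_2)\longrightarrow\Gamma(v)$$

as the degree grows. For any quadratic $q$, the functions $q\pm f^0$ have the same data. Every rule therefore has error at least $N(\nabla^2f^0(e)e)\ge v^T\nabla^2f^0(e)e$ on one of them. Maximizing over $v$ proves the first assertion.

If values are ignored, use $z\equiv v/\|v\|$. The gradient of $f^0$ still vanishes at both ends, and $v^T\nabla^2f^0(e)e=\|v\|/2$. □

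The extremal functions have $\|T\|\le L$ on the segment. The theorem therefore also holds for the class of functions whose Hessian is $L$-Lipschitz on some convex neighbourhood of the segment. Since $q$ is arbitrary, requiring convexity near the segment changes nothing.

Note that $\Gamma(v)<\|v\|/2$ exactly when $v^Ts\ne0$. Function values thus help in every direction not orthogonal to the step. In particular,

$$|s^T(G_ks-y_2)|\le\tfrac14L\|s\|^3,\qquad \|G_ks-y_2\|\le\tfrac12L\|s\|^2. \tag{4}$$

## 3. Properties of the optimal equation and description of the algorithm

### 3.1. Properties of the optimal equation

The bounds (4) are sharp even for a global Lipschitz constant, and they determine the equation.

**Theorem 3.** *Let $\Phi$ be a single rule that satisfies both inequalities (4) in place of $y_2$, for every $L$ and every $f$ whose Hessian is $L$-Lipschitz on $\mathbb R^n$. Then $\Phi=y_2$. On this class no rule can lower the constant $\frac14$, or the constant $\frac12$ when $n\ge2$.*

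**Proof.** Normalize to $x_{k-1}=0$, $s=e$, and fix the data. Data with $\psi=0$ are those of a quadratic: take any symmetric Hessian $A$ with $As=y$. Hence any function with the correct $\psi$ can be made to fit the data by adding a quadratic. This changes neither $L$ nor $G_ks-y_2$. Let $L>6|\psi|$.

First take $f(x)=F(e^Tx)$ with $F'''(t)=\pm L\operatorname{sign}(t-t_\pm)$. By (2), the correct $\psi$ is obtained when

$$\mp2L\int_{1/2}^{t_\pm}t(1-t)dt=\psi,$$

so $t_\pm=\frac12+O(1/L)$. Then

$$e^T(G_ks-y_2)=\pm L\Big(\tfrac14-2\int_{1/2}^{t_\pm}t(2t-1)dt\Big)=\pm\frac L4+O(1/L).$$

Applying the first inequality for both signs gives $e^T(\Phi-y_2)=O(1/L)$. Let $L\to\infty$.

Next let $e'\perp e$ be a unit vector, and use (3) with the constant $F'''=6\psi\mp i\sqrt{L^2-36\psi^2}$. The Hessian is globally $L$-Lipschitz, and

$$e'^T(G_ks-y_2)=\pm\tfrac12\sqrt{L^2-36\psi^2}=\pm\frac L2+O(1/L).$$

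The second inequality now gives $e'^T(\Phi-y_2)=0$.

When $\psi=0$, the $O(1/L)$ terms vanish in both pairs of examples. This proves sharpness. □

MBFGS-T uses $u=y$, which gives the vector $\beta y$ with $\beta=1+2\psi/s^Ty$. This choice is optimal when the third derivative is measured in the metric of the mean Hessian $\bar G=\int_0^1G(x_{k-1}+ts)dt$.

**Corollary 4.** *Fix a positive definite $A$. Consider the functions with $\bar G=A$ that satisfy Assumption 1 in the variables $A^{1/2}x$. On this class $\beta y$ is minimax in every seminorm, even among rules that know $A$.*

**Proof.** In the new variables $\bar G=I$, so $y=s$ and $\beta y=y_2$. In the proof of Theorem 2 the function $f^0$ has mean Hessian zero. Take $q=\frac12\|x\|^2$ there. □

With less smoothness, the optimal coefficient moves towards that of [2].

**Theorem 5.** *Let $0<\nu\le1$, and consider functions with $\|G(x)-G(x')\|\le L\|x-x'\|^\nu$ on $\mathbb R^n$. Among all rules, the worst-case error in $s^TG_ks$ is minimized by $y_\theta$, where $\theta$ is the unique root in $(1,2]$ of*

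$$(\nu+1)(\theta-1)^{\nu+1}(\theta+\nu+1)=2\nu\big((\nu+2)\theta-\nu-1\big). \tag{5}$$

*The root equals 2 only for $\nu=1$, and it tends to 1 as $\nu\to0$.*

**Proof.** We use the pairing argument of the Korneichuk–Stechkin lemma [12]. Normalize to $\|s\|=L=1$ and let $\xi(\sigma)=e^TG(x_k-\sigma e)e$. Then $s^Ty_\theta=\int_0^1w\xi\,d\sigma$, where $w=1+\theta(1-2\sigma)$.

For $\theta\ge1$ put $\alpha=1/\theta$ and $\sigma_0=(1+\alpha)/2$. On $[0,\alpha]$ the weight $w$ is nonnegative with integral 1. On $[\alpha,1]$ it is odd about $\sigma_0$. Hence

$$s^Ty_\theta-\xi(0)=\int_0^\alpha w\,(\xi-\xi(0))\,d\sigma+\int_0^{(1-\alpha)/2}2\theta r\,[\xi(\sigma_0-r)-\xi(\sigma_0+r)]\,dr .$$

Bounding the two differences by $\sigma^\nu$ and $(2r)^\nu$ shows that the error is at most

$$E(\theta)=\frac{\theta^{-\nu}}{\nu+1}-\frac{\nu\,\theta^{-\nu-1}}{(\nu+1)(\nu+2)}+\frac{(\theta-1)^{\nu+2}}{2(\nu+2)\theta^{\nu+1}}.$$

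Equality holds for the continuous function $\xi_\theta$ given by $\sigma^\nu$ on $[0,\alpha]$ and by $\text{const}-\frac12\operatorname{sign}(\sigma-\sigma_0)|2(\sigma-\sigma_0)|^\nu$ on $[\alpha,1]$. Each piece has Hölder constant at most 1. The first increases and the second decreases, so $\xi_\theta$ has the same bound. Extended by constants, it is realized by a function of $e^Tx$.

For this function, the signed error of $y_{\theta'}$ is affine in $\theta'$ with slope $\psi$. It is at most $E(\theta')$ for $\theta'\ge1$, with equality at $\theta'=\theta$. Thus $\psi=E'(\theta)$ when $\theta>1$.

The condition $E'(\theta)=0$ is (5). At its root we can therefore subtract a quadratic to make all the data vanish. The two signs then give the lower bound $E(\theta)$ for every rule.

Finally, with $\mu=\theta-1$, equation (5) reads

$$\frac{\mu^{\nu+1}(\mu+\nu+2)}{(\nu+2)\mu+1}=\frac{2\nu}{\nu+1}.$$

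On $[0,1]$ the left side increases strictly from 0 to 1 and is at least $\mu^2$. The remaining assertions follow. □

### 3.2. Algorithm $M_p$

From now on $n=1$, as in a line search. Let $p=2j+1\ge3$ be the order of smoothness. Let $\tau$ be the median of the density proportional to $t(1-t)^{p-2}$ on $[0,1]$, so that

$$(1-\tau)^{p-1}\big(1+(p-1)\tau\big)=\tfrac12 .$$

Define

$$\lambda=\frac{1-\tau}{(p-1)\tau},\qquad C_p=\frac{2\,(1-2(1-\tau)^p)}{p!},\qquad W(t)=(1-t)^{p-2}\Big(1-\frac t\tau\Big).$$

The function $W$ differs from $(1-t)^{p-1}$ by a multiple of $t(1-t)^{p-2}$. The choice of $\tau$ therefore gives

$$\int_0^1|W|\,dt=\int_0^1\operatorname{sign}(\tau-t)(1-t)^{p-1}dt=\frac{(p-1)!}{2}\,C_p. \tag{6}$$

*Algorithm.* Given distinct points $x_0,\dots,x_j$, repeat the following for $k=j,j+1,\dots$. Stop as soon as $f'$ vanishes at an iterate, and regard all later iterates as equal to that one.

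1. Let $Z$ list each of $x_k,\dots,x_{k-j+1}$ twice. Let $Z'$ be $Z$ with one copy of $x_k$ removed, and put $a=x_{k-j}$.
2. Compute the combination of divided differences $\kappa=(1+\lambda)f[Z,a]-\lambda f[Z',a,a]$.
3. Form $P=H+\kappa\omega_k^2$. Here $H$ is the Hermite interpolant on $Z$ of degree at most $p-2$, and $\omega_k(x)=\prod_{i=0}^{j-1}(x-x_{k-i})$.
4. Let $x_{k+1}$ be the real zero of $P'$ nearest to $x_k$.

For $p=3$ we have $\tau=\lambda=\frac12$ and $C_3=\frac14$. Also $2s^2f[Z,a]=sy+\psi$ and $2s^2f[Z',a,a]=sy-\psi$, so $P''=y_2/s$. Thus **$M_3$ is MBFGS-T with unit steps**. The positivity safeguard of [5] is inactive for small steps, since $y_2/y=1+O(|s|)$ under the assumption below.

## 4. Local convergence property

**Assumption 2.** (i) $f\in C^{p-1}(\mathbb R)$ satisfies $f''\ge m>0$, and $f^{(p-1)}$ is $L$-Lipschitz. The starting points are distinct and satisfy $|x_i-x^*|\le\rho_i$ for $0\le i\le j$, where $x^*$ is the minimizer.

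(ii) The positive numbers $\rho_i$ satisfy $(L/m)\rho_0^{p-2}\le\delta$ and $\rho_i\le\delta\rho_{i-1}$ for $1\le i\le j$.

Given $0<c\le1$, continue the sequence for $k\ge j$ by

$$\rho_{k+1}=c\,\frac Lm\,\rho_k\,Q_k\,\rho_{k-j},\qquad Q_k=\prod_{i=1}^{j-1}\rho_{k-i}^2 . \tag{7}$$

For $p=3$ this is $\rho_{k+1}=c(L/m)\rho_k\rho_{k-1}$. If $\delta<1$, then $\rho_{k+1}\le\delta\rho_k$ for all $k$. In the proofs we scale $x$ and $f$ so that $m=L=1$.

**Theorem 6.** *Let $C_p<c\le1$. There is $\delta=\delta(p,c)>0$ such that, under Assumption 2, algorithm $M_p$ is well defined and $|x_k-x^*|\le\rho_k$ for all $k$. For $p=3$, the secant method has the same property when $\frac12\le c\le1$.*

**Proof.** Let $x^*=0$. Suppose that the bounds hold up to index $k$ and that $x_{k-j},\dots,x_k$ are distinct and nonzero. Put $\rho=\rho_{k-j}$. The implied constants below depend only on $p$.

We have

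$$R:=f-P=\omega_k^2\,r,\qquad r(x)=f[Z,x]-\kappa .$$

By the Hermite–Genocchi formula, a divided difference on $p$ nodes is the mean of $f^{(p-1)}/(p-1)!$ at a uniformly distributed convex combination of the nodes. It is therefore $1/p!$-Lipschitz in each node. Moving the nodes of $Z$ to 0 changes $r(0)$ by $O(\delta\rho)$.

In the two differences defining $\kappa$, the total weight of $a$ exceeds $t$ with probabilities $(1-t)^{p-1}$ and $(1-t)^{p-1}+(p-1)t(1-t)^{p-2}$, respectively. Combining these with coefficients $1+\lambda$ and $-\lambda$ gives $W(t)$. Hence

$$r(0)=-\frac{a}{(p-1)!}\int_0^1W(t)f^{(p)}(ta)\,dt+O(\delta\rho).$$

By (6), $|r(0)|\le(C_p/2+O(\delta))\rho$. Moreover,

$$|\omega_k(0)\omega_k'(0)|\le(1+O(\delta))\rho_kQ_k,\qquad \omega_k(0)^2|r'(0)|=O(\rho_k^2Q_k).$$

Since $f'(0)=0$, it follows that

$$|P'(0)|=|R'(0)|\le(C_p+O(\delta))\,\rho_kQ_k\rho .$$

On $I=[-\rho,\rho]$ we have $R^{(p-1)}=f^{(p-1)}-(p-1)!\,\kappa=O(\rho)$. Also, $R$ has $p-1$ zeros in $I$, counted with multiplicity. Rolle's theorem and integration give $R''=O(\rho^{p-2})$, so $P''\ge1-O(\delta)$ on $I$.

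For small $\delta$, therefore, $P'$ has exactly one zero in $I$, and its modulus is at most $\rho_{k+1}$. This zero is the nearest to $x_k$, because $|x_k|\le\delta\rho$. It is not a node of $Z$, since $P'=f'\ne0$ at those nodes. This completes the induction.

For the secant method, $x_{k+1}=x_k\big(1-f'[x_k,0]/f'[x_k,x_{k-1}]\big)$. This gives the classical bound $|x_{k+1}|\le\frac12|x_k||x_{k-1}|$. □

## 5. Optimality among all methods

A *method* chooses $x_{k+1}$ as an arbitrary deterministic function of all the data $(x_i,f(x_i),f'(x_i))$, $i\le k$. It may know $m$, $L$ and $\rho_0,\dots,\rho_j$.

We use a resisting-oracle argument in the tradition of [10,11]. To keep the exact constant, we make the $p$th derivatives of successive perturbations have disjoint supports. The next lemma supplies these perturbations.

**Lemma 7.** *Let $0<b<C_p/2$. There are constants $0<\eta<1<A$ with the following property. For any real $a_1,\dots,a_j$ and any $a$ with $|a|\ge1$, there is a function $h$ such that:*

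1. *$h^{(p-1)}$ is 1-Lipschitz, $h=0$ outside $[-A,A]$, and $h$ is a polynomial of degree less than $p$ on $[-\eta,\eta]$;*
2. *$h=h'=0$ at $a_1,\dots,a_j$ and at $a$;*
3. *either $|h'(0)|\ge2b|\omega(0)\omega'(0)|$, where $\omega=\prod_i(x-a_i)$, or $h'(0)=\eta\prod_{i\in J}a_i^2$ for a proper subset $J$ of $\{1,\dots,j\}$.*

*For $p=3$, if the condition $h(a)=0$ is dropped, this holds for all $0<b<\frac14$.*

**Proof.** Let $\chi$ be smooth, supported in $(-1,1)$, and equal to 1 on $[-\frac12,\frac12]$. For small $\eta_0>0$, let $\tau'$ be the median of the weight $t(1-t)^{p-2}$ on $[\eta_0,1]$. Let $S_0(t)=\operatorname{sign}(t-\tau')$ on that interval and $S_0=0$ elsewhere. Put

$$U(x)=b_0x^{p-1}+\int_0^x\frac{(x-t)^{p-1}}{(p-1)!}S_0(t)dt,\qquad b_0=-\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}S_0(t)dt .$$

Then $U(1)=0$, and the choice of $\tau'$ gives $U'(1)=0$. By (6), $b_0\to C_p/2$ as $\eta_0\to0$. Fix $\eta_0$ with $b_0>b$.

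Replace $U$ by $(b/b_0)U(x)\chi(x/A_0)$. Outside $[0,1]$ the original $U$ is polynomial of degree less than $p$, so the cutoff produces a $p$th derivative of size $O(1/A_0)$. For large $A_0$ we thus have $|U^{(p)}|\le b/b_0<1$.

Let $\ell=a$ if $|a|\le A_0$, and $\ell=1$ otherwise. The function $\ell^pU(x/\ell)$ has a double zero at $a$ and is supported in $[-A_0^2,A_0^2]$. It equals $b\ell x^{p-1}$ on $[-\eta_0,\eta_0]$.

Choose a small $\eta_1\le\eta_0/2$. If all $|a_i|\le\eta_1$, take

$$h(x)=\ell^pU(x/\ell)+b\ell\,(\omega(x)^2-x^{p-1})\chi(x/\eta_0).$$

The last term has $p$th derivative $O(\eta_1)$, so $|h^{(p)}|\le1$ for small $\eta_1$. On $[-\eta_0/2,\eta_0/2]$ we have $h=b\ell\omega^2$, which gives the first alternative.

Otherwise let $J=\{i:|a_i|\le\eta_1\}$ and take

$$h(x)=\eta\,x\,\chi(x/\eta_1)\prod_{i\in J}(x-a_i)^2 ,$$

with $\eta\le\eta_1/2$ small enough that $|h^{(p)}|\le1$. In both cases $A=A_0^2$ suffices.

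For the last assertion, use $S_0=-1$ on $[\eta_0,1]$ and $b_0=(1-\eta_0)^2/4$. Then $U'(1)=0$, and the rest is unchanged. □

**Theorem 8.** *Let $0<c<C_p$. There is $\delta=\delta(p,c)>0$ with the following property. For all $\rho_0,\dots,\rho_j$ satisfying Assumption 2(ii) and every method, there are a function and starting points satisfying Assumption 2(i) for which*

$$|x_k-x^*|\ge\rho_k\qquad\text{for every }k>j.$$

*For $p=3$ and methods that ignore function values, this holds for all $0<c<\frac12$.*

**Proof.** Choose $0<\varepsilon<\frac14$ and a number $b$ allowed by Lemma 7 such that

$$2b(1-2\varepsilon)^{p-1}\ge(1+\varepsilon)(1+2\varepsilon)c .$$

Fix $M$ with $(1+\varepsilon)(M-2)\ge M+2$, and put $r_i=(1-2\varepsilon)\rho_i$. We take $\delta$ small in terms of $p,\varepsilon,M,A,\eta$.

For $k\ge j$ we construct functions $u_k$, with minimizers $x_k^*$, on which the method produces $x_0,\dots,x_k$. They will satisfy:

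- (a) $|u_k^{(p)}|\le1$ and $1\le u_k''\le1+2\varepsilon$, and $u_k^{(p)}=0$ for $|x-x_k^*|\le A\rho_{k-j}$;
- (b) $|x_i-x_k^*|\ge r_i$ for $i\le k$;
- (c) $|\omega_k(x_k^*)\omega_k'(x_k^*)|\ge r_k\prod_{i=1}^{j-1}r_{k-i}^2$.

Start with $u_j=(1+\varepsilon)x^2/2$ and $x_i=(1-\varepsilon)\rho_i$ for $i\le j$. Property (c) holds because all terms of $\omega_j'/\omega_j=\sum_i(x-x_{j-i})^{-1}$ have the same sign at 0.

*The perturbation.* Put $r=r_{k-j}$. Apply Lemma 7 in the variable $(x-x_k^*)/r$ to the points $x_k,\dots,x_{k-j+1}$, with $x_{k-j}$ in the role of $a$. Set $h_k(x)=r^ph((x-x_k^*)/r)$. By (b), all older points lie outside its support. So $h_k=h_k'=0$ at $x_0,\dots,x_k$.

In the first alternative of the lemma, (c) gives

$$|h_k'(x_k^*)|\ge2b(1-2\varepsilon)^{p-1}\rho_kQ_k\rho_{k-j}.$$

In the second, (b) gives $|h_k'(x_k^*)|\ge\eta(1-2\varepsilon)^{p-1}Q_k\rho_{k-j}^2$, which is larger when $\delta\le\eta$. We may therefore multiply $h_k$ by a number of modulus at most 1 so that

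$$h_k'(x_k^*)=(1+\varepsilon)(1+2\varepsilon)d,\qquad d=\rho_{k+1}.$$

The support of $h_k$ lies where $u_k^{(p)}=0$. Thus both functions $u_k\pm h_k$ have $p$th derivative bounded by 1. Also $|h_k''|\le(2A\rho_{k-j})^{p-2}$, and the sum of these bounds over all $k$ is at most $\varepsilon$. Both second derivatives therefore lie in $[1,1+2\varepsilon]$.

Consequently the two minimizers $z_-<x_k^*<z_+$ are at distances between $(1+\varepsilon)d$ and $2d$ from $x_k^*$. The method chooses the same point $x_{k+1}$ for both functions.

*The choice of sign.* Let $S=\omega_{k+1}'/\omega_{k+1}$. We claim that one point $z\in\{z_-,z_+\}$ satisfies

$$D:=|z-x_{k+1}|\ge(1+\varepsilon)d,\qquad D^2|S(z)|\ge d. \tag{8}$$

The poles of $S$ coming from earlier iterates are at distance at least $\rho_k/4$ from $[z_-,z_+]$.

If $|x_{k+1}-x_k^*|\le Md$, take $z$ on the side of $x_k^*$ opposite to $x_{k+1}$. Then $(1+\varepsilon)d\le D\le(M+2)d$, and

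$$D^2|S(z)|\ge D-4jD^2/\rho_k\ge D\big(1-4j(M+2)\delta\big)\ge d .$$

Otherwise, both distances $D_\pm=|z_\pm-x_{k+1}|$ exceed $(M-2)d\ge(1+\varepsilon)d$. Every term of $S$ decreases on $[z_-,z_+]$, so

$$S(z_-)-S(z_+)\ge\frac{2(1+\varepsilon)d}{D_-D_+}.$$

At one end point, therefore, $D^2|S|\ge(1+\varepsilon)d\,(M-2)/(M+2)\ge d$. This proves (8). Let $u_{k+1}$ be the corresponding function $u_k\pm h_k$.

*The induction and the limit.* The function $u_{k+1}$ has zero $p$th derivative for $|x-x_k^*|\le\eta r$. Since $(A+2)\rho_{k-j+1}\le\eta r$, property (a) persists.

The successive minimizers satisfy $|x_l^*-x_{l-1}^*|\le2\rho_l$, and $\sum_{l>i}2\rho_l\le\varepsilon\rho_i$. Together with (8), this gives, for $l=k+1$ and in the same way at every later stage,

$$r_i\le|x_i-x_l^*|\le\rho_i\quad(i\le j),\qquad |x_i-x_l^*|\ge\rho_i\quad(j<i\le l). \tag{9}$$

Hence (b) persists. Property (c) follows from (8), (b) and the identity $\omega_{k+1}\omega_{k+1}'=\omega_{k+1}^2S$.

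The derivatives of $h_k$ up to order $p-1$ are $O(\rho_{k-j})$. So $u_k$ converges, together with these derivatives, to a function $f$ with $f''\ge1$ and 1-Lipschitz $f^{(p-1)}$. Its minimizer is $\lim x_k^*$.

The functions $f$ and $u_k$ have the same data at $x_0,\dots,x_k$, so the method produces the constructed sequence on $f$. Passing to the limit in (9) proves the first assertion. For methods that ignore values, use the last assertion of Lemma 7. □

The two theorems determine the value of the function evaluations exactly. For $p=3$, let $E_k$ be the infimum over methods of the worst-case error $|x_k-x^*|$ under Assumption 2(i). Let $E_k^{\,g}$ be the same quantity for methods that ignore values. Write $F_k$ for the Fibonacci numbers, with $F_1=F_2=1$.

**Corollary 9.** *For fixed $k\ge2$, as $L\rho_0/m\to0$ and $\rho_1/\rho_0\to0$,*

$$E_k\sim\Big(\frac{L}{4m}\Big)^{F_{k+1}-1}\rho_1^{F_k}\rho_0^{F_{k-1}},\qquad \frac{E_k^{\,g}}{E_k}\longrightarrow2^{F_{k+1}-1}.$$

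*MBFGS-T with unit steps attains $E_k$ asymptotically, and the secant method attains $E_k^{\,g}$ asymptotically.*

**Proof.** The solution of (7) is $\rho_k=(cL/m)^{F_{k+1}-1}\rho_1^{F_k}\rho_0^{F_{k-1}}$. In Theorems 6 and 8, let $c$ tend to $\frac14$, or to $\frac12$, from both sides. □

## 6. Numerical values of the constants

The entries below come from the formulas above, not from experiments. By (2), the exact worst-case curvature error of $y_\theta$ under Assumption 1 is $L\|s\|^3\int_0^1t|1-\theta+\theta t|\,dt$.

**Table 1.** Worst-case curvature error, in units of $L\|s\|^3$.

| Equation | $\theta$ | Error |
|---|---|---|
| Ordinary secant | 0 | 1/2 |
| Wei–Li–Qi | 1 | 1/3 |
| Biglari–Hassan–Leong | 2 | **1/4** |
| Zhang–Deng–Chen | 3 | 8/27 |

**Table 2.** Parameters of $M_p$ and the order of recurrence (7).

| $p$ | $\tau$ | $\lambda$ | $p!\,C_p$ | Order |
|---|---|---|---|---|
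| 3 | 0.5000 | 0.5000 | 1.500 | 1.618 |
| 5 | 0.3138 | 0.5467 | 1.391 | 2.148 |
| 7 | 0.2285 | 0.5628 | 1.349 | 2.317 |

The second table explains why the derivation in [5] succeeds. Cancelling the Taylor term of order $p+1$ amounts to $\int_0^1tW\,dt=0$. This places $\tau$ at the *mean* of the density proportional to $t(1-t)^{p-2}$ and gives $\lambda=\frac12$. Worst-case optimality places $\tau$ at the *median*. The two agree for $p=3$, where the density is symmetric, and differ in the other rows.

## 7. Conclusion

For a Hessian that is Lipschitz on the step, the coefficient proposed in [5] gives the best two-point estimate of $G_ks$ in every seminorm. In one variable it also gives a locally optimal method, and $M_p$ extends this to all odd orders of smoothness. These are worst-case statements: on a fixed smoother function, $\theta=3$ can converge faster.

Two questions remain open here. With a global Lipschitz constant, we have proved optimality for the two error measures in (4), but not for every seminorm. For $n\ge2$, our results concern the QN equation itself, and we make no claim about the convergence rate of the full BFGS iteration.

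## References

[1] Y. Yuan, A modified BFGS algorithm for unconstrained optimization, IMA J. Numer. Anal. 11 (1991) 325–332.

[2] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, Appl. Math. Comput. 175 (2006) 1156–1188.

[3] J.Z. Zhang, N.Y. Deng, L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, J. Optim. Theory Appl. 102 (1999) 147–167.

[4] H. Yabe, M. Takano, Global convergence properties of nonlinear conjugate gradient methods with modified secant condition, Comput. Optim. Appl. 28 (2004) 203–225.

[5] F. Biglari, M.A. Hassan, W.J. Leong, New quasi-Newton methods via higher order tensor models, J. Comput. Appl. Math. 235 (2011) 2412–2422.

[6] C.A. Micchelli, T.J. Rivlin, A survey of optimal recovery, in: Optimal Estimation in Approximation Theory, Plenum, 1977, pp. 1–54.

[7] N. Marumo, A. Takeda, Parameter-free accelerated gradient descent for nonconvex minimization, SIAM J. Optim. 34 (2024) 2093–2120.

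[8] A. Rubbens, N. Bousselmi, J.M. Hendrickx, F. Glineur, Performance estimation of second-order optimization methods on classes of univariate functions, arXiv:2506.22764, 2025.

[9] A. Tamir, Rates of convergence of a one-dimensional search based on interpolating polynomials, J. Optim. Theory Appl. 27 (1979) 187–203.

[10] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

[11] C.A. Micchelli, W.L. Miranker, High order search methods for finding roots, J. ACM 22 (1975) 51–60.

[12] N. Korneichuk, Exact Constants in Approximation Theory, Cambridge University Press, 1991.
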